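# A Short Proof of the Second-Order ODE Approximation of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Klusowski and Shigida showed that mini-batch Adam with step size $h$ stays within $O(h^2)$ of the solution of an explicit piecewise ordinary differential equation (ODE) on any finite time horizon. Existing arguments first remove the memory of the algorithm and then apply backward error analysis. We give a direct proof. On each step, the velocity of the ODE solution differs from Adam's update direction by a term with mean zero, up to a second-order remainder. This follows from the chain rule and one linearization. The proof uses three derivatives of the loss, where the original uses four, and it makes the dependence of the error on the momentum hyperparameters explicit.

## 1 Introduction

An optimization algorithm with a small step size $h$ typically follows an ODE up to an error of order $h$. Backward error analysis adds a correction to the ODE that reduces this error to order $h^2$ (Hairer et al., 2006, Chapter IX). Barrett and Dherin (2021) interpreted the correction for gradient descent (GD) as an implicit regularizer. Ghosh et al. (2023) did the same for heavy-ball momentum, using an ODE whose right-hand side changes from step to step.

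Cattaneo, Klusowski and Shigida (2024), cited below as CKS, found such a piecewise ODE for Adam. Their main result (Theorem 3.1 there) is that its solution is $O(h^2)$-close to the iterates. This underlies their conclusion that full-batch Adam usually works against the decrease of the one-norm of the gradient.

This paper gives a short, self-contained proof of that theorem. Its contributions are the following.

- We observe that the whole correction term of CKS is a single linearization of Adam's update, in which the age of each past gradient is measured from the *middle* of the current step; see (5). The local error bound then reduces to $\int_0^h (u-h/2)\,du=0$. We introduce no intermediate iteration, never differentiate the correction term, and use only the first time derivative of the ODE solution.

- The same argument gives a somewhat stronger statement (Theorem 3.1). With three bounded derivatives of the loss, the error is at most $(e^{cT}-1)\,h^2/(1-\max\{\beta,\rho\})^2$, where $c$ does not depend on the momentum hyperparameters $\beta,\rho$.

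### 1.1 Related Work

**The original proof.** CKS establish a local error bound through eleven lemmas (their Appendices F and G), written out for a version of RMSProp and then adapted to Adam. They bound three time derivatives of the ODE solution, which requires two derivatives of the correction term and four of the loss. They then match a Taylor expansion of the solution with a separate expansion of the update. We keep their outer scheme, which they take from Ghosh et al. (2023): insert the ODE solution into the algorithm, bound the defect, and accumulate the errors. What changes is the bound on the defect.

**Memory removal.** The closest work, and the simplest earlier route known to us, is Cattaneo and Shigida (2025a); it is applied to mini-batch Adam in Cattaneo and Shigida (2026). There, an algorithm with decaying memory is shown to be $O(h^2)$-close to an auxiliary memoryless iteration. The hypothesis includes a summability condition on the mixed second derivatives of the update with respect to all pairs of past iterates. Reaching an ODE takes a second approximation, namely backward error analysis of the auxiliary iteration. We borrow two ideas from these papers and CKS: viewing the update as a smooth function of exponential averages, and expressing past points through the present one. Our proof dispenses with the auxiliary iteration, the mixed derivatives and the second approximation.

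**Other continuous approximations.** Modified equations for heavy-ball momentum appear in Kovachki and Stuart (2021), and to arbitrary order in Lyu et al. (2025) and Cattaneo and Shigida (2025b). Feng et al. (2026) adapt the method of CKS to zero-sum games, again with four bounded derivatives. Fernández-Hernández et al. (2026) interpret the mismatch between Adam's two memory times as a lag in a continuous-time model. The cancellation we use is the classical one behind the midpoint quadrature rule.

### 1.2 Notation

The $k$th mini-batch loss is $E_k(\theta)$, where $\theta\in\mathbb R^p$. We write $D$ for the derivative of a map, and $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Powers, roots and quotients of vectors are componentwise, as is the product $\odot$. Empty sums are zero. For $\gamma\in(0,1)$ and $0\le k\le n$, put

$$
t_n:=nh,\qquad w^\gamma_{nk}:=\frac{(1-\gamma)\gamma^{n-k}}{1-\gamma^{n+1}},\qquad\text{so that}\quad \sum_{k=0}^n w^\gamma_{nk}=1 .
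$$

**Definition 1.1.** Let $\beta,\rho\in(0,1)$ and $\varepsilon>0$. *Adam* (Kingma and Ba, 2015), in the version studied by CKS, starts from $\theta^{(0)}\in\mathbb R^p$ and $m^{(0)}=\nu^{(0)}=0$, and iterates

$$
\begin{aligned}
m^{(n+1)}&=\beta m^{(n)}+(1-\beta)\nabla E_n(\theta^{(n)}),\\
\nu^{(n+1)}&=\rho\,\nu^{(n)}+(1-\rho)\big(\nabla E_n(\theta^{(n)})\big)^2,\\
\theta^{(n+1)}&=\theta^{(n)}-h\,\frac{m^{(n+1)}/(1-\beta^{n+1})}{\sqrt{\nu^{(n+1)}/(1-\rho^{n+1})+\varepsilon}} .
\end{aligned}
$$

## 2 The Half-Step Cancellation: an Informal Summary

The mechanism is already visible for GD, whose modified equation is $\dot{\tilde\theta}=-\nabla E-\frac h2\nabla^2E\,\nabla E$. At a time $t\in[t_n,t_{n+1}]$, GD is using a gradient of age $t-t_n$. Following the flow backward for that long gives

$$
\nabla E(\tilde\theta(t_n))=\nabla E+(t-t_n)\nabla^2E\,\nabla E+O(h^2),
$$

with the right-hand side evaluated at $\tilde\theta(t)$. Hence

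$$
\dot{\tilde\theta}(t)+\nabla E(\tilde\theta(t_n))=\Big(t-t_n-\frac h2\Big)\nabla^2E\,\nabla E+O(h^2),
$$

and the leading term averages out over the step.

Adam uses gradients of all the ages $t-t_k$, $k\le n$, and each can be followed backward in the same way. The ODE of CKS is what results when every age is replaced by its mean over the step, $(n-k+\frac12)h$. The discrepancy $t-t_n-h/2$ is the same for all $k$, so it factors out and averages to zero as before. One computation therefore handles both memory and discretization.

## 3 Main Result: Global Error Bound for Mini-Batch Adam

We first recall the ODE of CKS in vector notation. Define the following functions of $\theta$:

$$
M_n:=\sum_{k=0}^n w^\beta_{nk}\nabla E_k,\qquad
R_n:=\Big(\sum_{k=0}^n w^\rho_{nk}(\nabla E_k)^2+\varepsilon\Big)^{1/2},\qquad
A_n:=\frac{M_n}{R_n},
$$

$$
\begin{aligned}
L_n&:=\sum_{k=0}^n w^\beta_{nk}\,\nabla^2E_k\sum_{l=k}^{n-1}A_l, &
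\bar L_n&:=\sum_{k=0}^n w^\beta_{nk}\,\nabla^2E_k\,A_n,\\
P_n&:=\sum_{k=0}^n w^\rho_{nk}\,\nabla E_k\odot\Big(\nabla^2E_k\sum_{l=k}^{n-1}A_l\Big),\quad &
\bar P_n&:=\sum_{k=0}^n w^\rho_{nk}\,\nabla E_k\odot\big(\nabla^2E_k\,A_n\big).
\end{aligned}
$$

Let $\tilde\theta$ be the continuous curve with $\tilde\theta(0)=\theta^{(0)}$ that on each interval $[t_n,t_{n+1}]$ solves

$$
\dot{\tilde\theta}=-\frac{M_n}{R_n}+h\left(\frac{M_n\odot(2P_n+\bar P_n)}{2R_n^3}-\frac{2L_n+\bar L_n}{2R_n}\right), \tag{1}
$$

where the right-hand side is evaluated at $\tilde\theta(t)$.

Fix a horizon $T>0$ and put $N:=\lfloor T/h\rfloor$. The region of interest is any open set $\Omega$ containing $\tilde\theta([0,T])$ and the segments from $\tilde\theta(t_n)$ to $\theta^{(n)}$, $n\le N$. For example, $\Omega$ may be an open convex set containing both trajectories, or all of $\mathbb R^p$ as in Assumption E.2 of CKS. Our assumption is that, for some constant $\Lambda$ and all $k$,

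$$
E_k\in C^3(\Omega),\text{ and its partial derivatives of orders }1,2,3\text{ are at most }\Lambda\text{ in absolute value on }\Omega. \tag{2}
$$

**Theorem 3.1.** *Suppose (2) holds. There is a constant $c$, depending only on $p$, $\Lambda$ and $\varepsilon$, such that for every $h\in(0,T)$ and every $n\in\{0,\dots,N\}$,*

$$
\big\|\tilde\theta(t_n)-\theta^{(n)}\big\|\le\big(e^{ct_n}-1\big)\,\delta^2,\qquad\text{where}\quad\delta:=\frac{h}{1-\max\{\beta,\rho\}} .
$$

In particular, the error is at most $Ch^2$ with $C=(e^{cT}-1)(1-\max\{\beta,\rho\})^{-2}$. This is Theorem 3.1 of CKS, without their hypothesis on fourth derivatives.

*Remark 3.2.* If $\Omega=\mathbb R^p$, the right-hand side of (1) is $C^1$, and it is bounded by Lemma 4.1 below. So $\tilde\theta$ exists for all times and is unique.

## 4 Proof of Theorem 3.1

Throughout this section, the constants in $O(\cdot)$ depend only on $p$, $\Lambda$ and $\varepsilon$. Note that $h\le\delta$.

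### 4.1 Rewriting the Iteration and the ODE

We treat the two moment estimates as one vector in $\mathbb R^{2p}$. Put

$$
G_k:=\big(\nabla E_k,\ (\nabla E_k)^2\big),\qquad
W_{nk}:=\operatorname{diag}\big(w^\beta_{nk}I_p,\ w^\rho_{nk}I_p\big),\qquad
\Phi(m,\nu):=\frac{m}{\sqrt{\nu+\varepsilon}} .
$$

Average the $G_k$ along the iterates, along the ODE solution, and at a single point:

$$
s_n:=\sum_{k=0}^nW_{nk}G_k(\theta^{(k)}),\qquad
\tilde s_n:=\sum_{k=0}^nW_{nk}G_k(\tilde\theta(t_k)),\qquad
S_n(\theta):=\sum_{k=0}^nW_{nk}G_k(\theta).
$$

Then $A_n=\Phi\circ S_n$, and unrolling Definition 1.1 gives

$$
\theta^{(n+1)}=\theta^{(n)}-h\,\Phi(s_n). \tag{3}
$$

The ODE (1) is exactly

$$
\dot{\tilde\theta}=-A_n(\tilde\theta)-Q_n(\tilde\theta), \tag{4}
$$

where

$$
Q_n:=D\Phi(S_n)\sum_{k=0}^nW_{nk}\,DG_k\Big[h\sum_{l=k}^{n-1}A_l+\frac h2A_n\Big]. \tag{5}
$$

Indeed, $DG_k[u]=\big(\nabla^2E_k\,u,\ 2\nabla E_k\odot(\nabla^2E_k\,u)\big)$, so the sum over $k$ in (5) equals $h\big(L_n+\frac12\bar L_n,\ 2P_n+\bar P_n\big)$. Applying

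$$
D\Phi(S_n)[u,v]=\frac{u}{R_n}-\frac{M_n\odot v}{2R_n^3}
$$

shows that $-Q_n$ is the correction term in (1).

### 4.2 Bounding the Terms

Write $a_{nk}:=t_{n+1}-t_k$, and let $\mathcal K:=[-\Lambda,\Lambda]^p\times[0,\Lambda^2]^p$.

**Lemma 4.1.** *Suppose (2) holds, and let $n\le N$.*

*(a) $\sum_{k=0}^n\|W_{nk}\|\,a_{nk}^q\le4\delta^q$ for $q=0,1,2$.*

*(b) The points $s_n$, $\tilde s_n$ and $S_n(\theta)$, $\theta\in\Omega$, lie in $\mathcal K$. On $\mathcal K$, the map $\Phi$ and its first two derivatives are $O(1)$.*

*(c) On $\Omega$, the maps $G_n$, $A_n$ and their first two derivatives are $O(1)$, and $Q_n=O(\delta)$.*

*Proof.* (a) Let $J$ be geometric, with $\mathbb P(J=i)=(1-\gamma)\gamma^{i-1}$ for $i\ge1$. Then $w^\gamma_{nk}=\mathbb P(J=n+1-k\mid J\le n+1)$. Discarding the largest values of $J$ can only lower its moments, so

$$
\sum_{k=0}^n w^\gamma_{nk}\,a_{nk}^q\le h^q\,\mathbb E J^q\le 2\Big(\frac{h}{1-\gamma}\Big)^q ,
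$$

using $\mathbb EJ=1/(1-\gamma)$ and $\mathbb EJ^2=(1+\gamma)/(1-\gamma)^2$. Now use $\|W_{nk}\|\le w^\beta_{nk}+w^\rho_{nk}$.

(b) Each $G_k$ takes values in the box $\mathcal K$, and a box is preserved by coordinatewise averaging. The map $\Phi$ is smooth near the compact set $\mathcal K$ because $\varepsilon>0$.

(c) The claim for $G_n$ follows from (2). It passes to $S_n$ by (a) with $q=0$, and to $A_n=\Phi\circ S_n$ by (b) and the chain rule. The bracket in (5) is therefore $O(a_{nk})$, and (a) with $q=1$ gives $Q_n=O(\delta)$. ∎

### 4.3 Local and Global Error Bounds

**Theorem 4.2** (local error bound). *Suppose (2) holds. Then for $0\le n<N$,*

$$
\tilde\theta(t_{n+1})=\tilde\theta(t_n)-h\,\Phi(\tilde s_n)+O(h\delta^2). \tag{6}
$$

We prove this in Section 4.4, after deducing the main result from it.

*Proof of Theorem 3.1.* Let $e_n:=\max_{k\le n}\|\tilde\theta(t_k)-\theta^{(k)}\|$. By Lemma 4.1 and the mean value inequality, $\tilde s_n-s_n=O(e_n)$, and hence $\Phi(\tilde s_n)-\Phi(s_n)=O(e_n)$. Subtracting (3) from (6) gives

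$$
e_{n+1}\le e_n+ch\,(e_n+\delta^2)
$$

for some $c=c(p,\Lambda,\varepsilon)>0$. Since $e_0=0$, it follows that $e_n+\delta^2\le(1+ch)^n\delta^2\le e^{ct_n}\delta^2$. ∎

### 4.4 Proof of Theorem 4.2

By (4) and Lemma 4.1(c), the curve $\tilde\theta$ has speed $O(1+\delta)$. If $\delta>1$, both $\tilde\theta(t_{n+1})-\tilde\theta(t_n)$ and $h\Phi(\tilde s_n)$ are $O(h\delta)$, which implies (6). So assume $\delta\le1$. The speed is then $O(1)$. The functions $DG_k[A_l]$ and $DA_n[A_n]$ have derivatives of size $O(1)$ by Lemma 4.1(c), so along the curve they are $O(1)$-Lipschitz in time.

Fix $t\in(t_n,t_{n+1})$. Functions of $\theta$ written without an argument are evaluated at $\tilde\theta(t)$. For $k\le l\le n$ and $r\in(t_l,t_{l+1})$ with $r\le t$, we have $t-r\le a_{nk}$, so the chain rule and (4) give

$$
-\frac{d}{dr}G_k(\tilde\theta(r))=\big(DG_k[A_l+Q_l]\big)(\tilde\theta(r))=DG_k[A_l]+O(a_{nk}+\delta).
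$$

Integrate over $r\in[t_k,t]$, multiply by $W_{nk}$ and sum over $k$. By Lemma 4.1(a), the remainders add up to $O\big(\sum_k\|W_{nk}\|(a_{nk}^2+\delta a_{nk})\big)=O(\delta^2)$. Therefore

$$
\tilde s_n-S_n=\sum_{k=0}^nW_{nk}\,DG_k\Big[h\sum_{l=k}^{n-1}A_l+(t-t_n)A_n\Big]+O(\delta^2). \tag{7}
$$

The bracket is $O(a_{nk})$, so $\tilde s_n-S_n=O(\delta)$. Moreover, it differs from the bracket in (5) by $(t-t_n-h/2)A_n$, which does not depend on $k$. Linearizing $\Phi$ on the convex set $\mathcal K$ and using $D\Phi(S_n)\sum_kW_{nk}DG_k=DA_n$, we obtain

$$
\begin{aligned}
\Phi(\tilde s_n)&=\Phi(S_n)+D\Phi(S_n)[\tilde s_n-S_n]+O(\delta^2)\\
&=A_n+Q_n+\Big(t-t_n-\frac h2\Big)DA_n[A_n]+O(\delta^2).
\end{aligned}
$$

Here $A_n+Q_n=-\dot{\tilde\theta}(t)$. Evaluating $DA_n[A_n]$ at $\tilde\theta(t_n)$ instead of $\tilde\theta(t)$ changes the right-hand side by $O(h^2)=O(\delta^2)$. Thus, uniformly in $t\in(t_n,t_{n+1})$,

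$$
\dot{\tilde\theta}(t)+\Phi(\tilde s_n)=\Big(t-t_n-\frac h2\Big)\big(DA_n[A_n]\big)(\tilde\theta(t_n))+O(\delta^2).
$$

Integrate over $t\in[t_n,t_{n+1}]$. The first term on the right integrates to zero, and (6) follows. ∎

*Remark 4.3* (RMSProp). Sections 4.3 and 4.4 use only (3)–(5), the relation $A_n=\Phi\circ S_n$, the inequality $h\le\delta$ and Lemma 4.1. For RMSProp with $\varepsilon$ inside the square root, take $W_{nk}=\operatorname{diag}\big(\mathbf 1_{\{k=n\}}I_p,\ (1-\rho)\rho^{n-k}I_p\big)$ and $\delta=h/(1-\rho)$. Part (a) of the lemma holds because $\|W_{nk}\|\le\mathbf 1_{\{k=n\}}+w^\rho_{nk}$. Part (b) holds because the weights in each coordinate sum to at most one and $0\in\mathcal K$. Part (c) follows as before. So the same proof gives the $O(h^2)$ approximation of RMSProp in Appendix C of CKS.

## 5 Limitations and Future Directions

As in CKS, the bound grows exponentially with $T$ and deteriorates as $\varepsilon\to0$. It is small only when $h$ is small compared with $1-\max\{\beta,\rho\}$. For instance, $h=10^{-3}$, $\beta=0.9$ and $\rho=0.999$ give $\delta=1$.

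We have not treated the variants with $\varepsilon$ outside the square root, which lie outside the main theorem of CKS. In that case $\Phi$ is not smooth at $\nu=0$, and their appendices impose an additional lower bound on the second-moment estimates.

Finally, the half-step cancellation gains only one order in $h$. It would be useful to have an equally short argument for higher-order modified equations of Adam.
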